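# Bartlett correction of conditional empirical likelihood in quantile regression without smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the higher order accuracy of conditional empirical likelihood (EL) for a part of the coefficient vector in linear quantile regression. The design is fixed and bounded, and it satisfies a Cramér-type condition that allows integer valued nuisance covariates. The errors are independent, with densities that are smooth and positive near the quantile. Kim asked whether the conditional EL ratio is Bartlett correctable. For one quantile regression coefficient and i.i.d. errors we show that it is not: the intervals undercover by an explicit amount of order $n^{-1/2}$. We then replace the residual signs by the regression rank scores of the restricted fit. Under parameter orthogonality, which a linear transformation achieves when the error densities agree at the quantile, the new ratio has coverage error $O(n^{-1})$, and $O(n^{-2})$ after a Bartlett correction. No smoothing is used. For median regression with i.i.d. symmetric errors, the correction is a known function of the design.

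## 1 Introduction

Empirical likelihood (EL) shares with parametric likelihood the property that a scale adjustment reduces the coverage error of its confidence regions from $O(n^{-1})$ to $O(n^{-2})$ [7]. For smooth estimating equations, the effect of nuisance parameters on this property is studied in [14, 3]. For the discontinuous equations that define quantiles the property can fail. The unsmoothed EL interval for a single quantile has coverage error of order $n^{-1/2}$. Bartlett correctability has been recovered by kernel smoothing, in [4] for a quantile and in [19] for the whole coefficient vector of a quantile regression.

Less is known when only some coefficients are of interest. With a fixed design, Wald intervals attain the rate $n^{-2/3}\log n$, or nearly $n^{-4/5}$ with higher order density estimates [17]. Bootstrapping a smoothed estimator gives rates close to $n^{-1}$ [10]. The rank score test [8, 9] needs no bandwidth. It is noted in [17] that its error bounds can be improved, but we know of no higher order expansion for it. Exact permutation tests exist for exchangeable errors [15], but they use statistics of a different kind.

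Following the parametric approach of [5], Kim [11] proposed a conditional EL for M-type regression. The nuisance parameter is made orthogonal to the parameter of interest and then held at its estimate. Kim obtained the $\chi^2$ limit and asked whether the ratio is Bartlett correctable [11, Section 5.3.2]. We take up this question for quantile regression; smooth score functions are not treated. Throughout, the dimension is fixed, the design is bounded and satisfies a Cramér-type condition, and the error densities are smooth and positive near the quantile. There are two main results.

First, for one coefficient and i.i.d. errors, the answer is negative (Theorem 1). The observations interpolated by the fit produce a coverage error of order $n^{-1/2}$, and no constant rescaling removes it at two confidence levels at once.

Second, the conditional EL becomes Bartlett correctable when the nuisance parameter is estimated under the hypothesis and the interpolated observations are counted through their rank scores (Theorem 2). Under parameter orthogonality the corrected regions have coverage error $O(n^{-2})$, although nothing is smoothed. For i.i.d. errors the correction can be arranged to involve no unknown quantity. This costs no first order power in median regression with symmetric errors, and it can be done at any quantile by a further orthogonalization (Corollary 2). Orthogonality is a real restriction: unlike [10, 17, 19], we do not cover heteroscedasticity of unknown form.

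The proofs start from the finite sample density of regression quantiles [13], as do the expansions in [6, 17]. We borrow the use of a negligible perturbation and of the Cauchy–Binet formula from [17]. A limit law for the interpolated design points appears in [12]. Our main tool is a saddlepoint approximation for the rank scores. Orthogonality makes the dual likelihood [16] of the conditional EL a curved exponential subfamily of this approximation. The parametric route to Bartlett correction [2] then applies.

Section 2 gives the model and the conditions. Section 3 treats the statistic of [11], and Section 4 treats the new statistic. Proofs are in the appendix. We write $\langle g\rangle=n^{-1}\sum_{i=1}^n g_i$. The $\chi^2_q$ distribution function and density are $G_q$ and $g_q$, and the standard normal ones are $\Phi$ and $\phi$. The Laplacian is $\Delta$.

## 2 Quantile regression with orthogonal parameters

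Consider
$$Y_i=x_i^\top\beta_{10}+d_i^\top\beta_{20}+e_i,\qquad i=1,\dots,n,$$
where $x_i\in R^p$ and $d_i\in R^q$ are nonrandom, $p,q\ge1$, and $\beta_{20}$ is of interest. For $\tau\in(0,1)$ let
$$\psi(u)=\tau-1_{[u<0]},\qquad \sigma^2=\tau(1-\tau),\qquad \gamma=2\tau-1 .$$

**Condition 1** The $e_i$ are independent, with absolutely continuous distribution functions $F_i$ satisfying $F_i(0)=\tau$. On a fixed neighborhood of zero the $F_i$ are infinitely differentiable, and each derivative is bounded uniformly in $i$ and $n$. The values $f_i=F_i'(0)$ are bounded away from zero.

We also write $f_i'=F_i''(0)$. The estimating function for $\beta_2$ is $z_i\psi(\text{residual})$, for nonrandom vectors $z_i\in R^q$.

**Condition 2** The $x_i$ and $z_i$ are uniformly bounded, $\langle zz^\top\rangle=I_q$, and
$$\langle xz^\top\rangle=0,\qquad \langle fxz^\top\rangle=0. \tag{1}$$

Equation (1) is parameter orthogonality. If the $f_i$ are equal, it holds when $z_i$ is the standardized least squares residual of $d_i$ on $x_i$, which is the transformation used in [11]. If the $f_i$ are constant within known strata, it holds for residuals computed within the strata.

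Let $v_i\in R^m$ list the monomials in $z_i$ of degrees $1$ to $6$, and put $w_i=(x_i^\top,v_i^\top)^\top$.

**Condition 3** The first $p_0$ coordinates of every $x_i$ are integers, where $0\le p_0\le p$. For every $k$ there is $c>0$ such that, for large $n$,
$$\big\langle |z|\,(1-\cos\vartheta^\top w)\big\rangle\ge c\min(1,|\vartheta|^2)$$
whenever $|\vartheta|\le n^k$ and the first $p_0$ coordinates of $\vartheta$ lie in $[-\pi,\pi]$.

This allows an intercept and dummy variables among the nuisance covariates, but not a dummy variable of interest. It implies that $\langle ww^\top\rangle$ and $\Sigma=\langle xx^\top\rangle$ are uniformly positive definite. We put $L_i=x_i^\top\Sigma^{-1}x_i$, so that $\langle L\rangle=p$.

**Lemma 1** *Let $(x_i,d_i)$ be a bounded i.i.d. sequence. Suppose that the support of the first $p_0$ coordinates generates the group $Z^{p_0}$, and that the other coordinates have a joint density given these. Let $z_i$ be the standardized residual of $d_i$ on a fixed finite set of bounded functions of $x_i$ that includes its coordinates. Then Condition 3 holds for almost every realization.*

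We next recall the regression rank scores [8], in centered form. For a hypothesized $\beta_2$ they are
$$\hat a(\beta_2)=\operatorname{argmax}\Big\{\sum a_i(Y_i-d_i^\top\beta_2)\ \Big|\ \sum a_ix_i=0,\ \tau-1\le a_i\le\tau\Big\}. \tag{2}$$
This is the dual of the quantile regression of $Y_i-d_i^\top\beta_2$ on $x_i$. The score $\hat a_i$ equals $\psi$ of the $i$th residual, except at the $p$ interpolated observations.

A *basis* is a set $h$ of $p$ indices for which the matrix $X_h$ with rows $x_i^\top$, $i\in h$, is nonsingular. Write $|X_h|=|\det X_h|$. To break ties, fix a vector $\xi_0$ such that no coordinate of any $X_h^{-\top}\xi_0$ is zero. Let $Q_h$ be the product of the intervals $[\tau-1,\tau)$ or $(\tau-1,\tau]$, according as the corresponding coordinate is positive or negative. Almost surely there is exactly one basis whose interpolating fit is optimal with $(\hat a_i)_{i\in h}\in Q_h$ (Lemma A.1). We always use this fit.

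## 3 Conditioning on the unrestricted estimate

Let $q=1$, and let $z_i$ be the standardized version of the least squares residual $d_i-\Gamma x_i$. Let $(\tilde\beta_1,\tilde\beta_2)$ be the regression quantile in the full model, with basis $\tilde h$ and rank scores $\tilde a$. The estimate of the orthogonalized nuisance parameter is $\tilde\zeta_1=\tilde\beta_1+\Gamma^\top\tilde\beta_2$. The statistic of [11, Section 5.2], with equal weights in the orthogonalization, is $\widetilde W(\beta_2)=-2\log\{\tilde L(\beta_2)/\tilde L(\tilde\beta_2)\}$, where
$$\tilde L(\beta_2)=\max\Big\{\prod p_i\ \Big|\ \sum p_iz_i\psi\big(Y_i-x_i^\top\tilde\zeta_1-(d_i-\Gamma x_i)\beta_2\big)=\epsilon_n,\ \sum p_i=1,\ p_i\ge0\Big\}.$$
We allow the tolerance $\epsilon_n$ to be any function of $(\tilde h,\tilde a)$ with $|\epsilon_n|\le C/n$. This includes zero and the value of the sample estimating equation at the fit.

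**Theorem 1** *Assume Conditions 1–3, with i.i.d. errors, $q=1$ and $z_i$ as above. Uniformly for $y$ in compact subsets of $(0,\infty)$,*
$$P\{\widetilde W(\beta_{20})\le y^2\}=G_1(y^2)-\frac{\langle |z|L\rangle}{\sigma\sqrt n}\,\phi(y)+o(n^{-1/2}), \tag{3}$$
*and $\langle|z|L\rangle$ is bounded away from zero. Consequently no constants $c_n>0$ give $P\{\widetilde W(\beta_{20})\le c_ny^2\}=G_1(y^2)+o(n^{-1/2})$ at two different values of $y>0$. In particular, $\widetilde W$ is not Bartlett correctable.*

**Remark 1** The full fit has $p+1$ zero residuals. As soon as $\beta_2$ leaves $\tilde\beta_2$, all of them move the estimating function in the same direction. One such residual is present even without nuisance parameters. The other $p$ account for (3), whose leading error does not depend on the error distribution.

**Remark 2** If $z$ is roughly normal and independent of $x$, then (3) gives a loss of about $0.165\,p/\sqrt n$ for a 90% interval in median regression. The rejection rates in Table 1 of [11] are closer to the nominal level than this, and we have not reconciled the two. For exponential errors and $n=400$, Table 2 there reports EL intervals about 25–30% longer than the bootstrap intervals, although their first order lengths are equal. The simulated statistic may therefore differ from the one defined above.

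## 4 Conditioning on the restricted estimate

### 4.1 Bartlett correctability

Let $q$ be arbitrary. Put $\alpha_i=\hat a_i(\beta_2)+1-\tau\in[0,1]$. We count observation $i$ as a positive residual with frequency $\alpha_i$ and as a negative residual with frequency $1-\alpha_i$. At most $p$ observations are split. The EL ratio statistic for the equation $E\{z\psi\}=0$ is then, in dual form,
$$W(\beta_2)=2\sup_\lambda\sum_{i=1}^n l\big(\lambda^\top z_i,\hat a_i(\beta_2)\big), \tag{4}$$
$$l(s,a)=(1-\tau+a)\log(1+\tau s)+(\tau-a)\log\{1-(1-\tau)s\}.$$
Terms with coefficient zero are omitted. For $a\in\{\tau-1,\tau\}$ we have $l(s,a)=\log(1+sa)$, as in ordinary EL. A related interpolation for a single quantile is used in [1]. Computing (4) takes one quantile regression and one concave maximization in $R^q$.

To state the Bartlett factor, define a probability $\mu$ on pairs $(h,(a_i)_{i\in h})$ as follows. The basis $h$ has probability
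$$\mu(h)=|X_h|^2\prod_{i\in h}f_i\Big/\det\Big(\sum_{i=1}^n f_ix_ix_i^\top\Big).$$
These numbers add to one by the Cauchy–Binet formula. Given $h$, the vector $(a_i)_{i\in h}$ has the uniform distribution $\nu_h$ on those points of $Q_h$ for which the first $p_0$ coordinates of $\sum_{i\in h}a_ix_i+\tau\sum_{i\notin h}x_i$ are integers.

With $s_i=\lambda^\top z_i$ and $V_i=1+\gamma s_i-\sigma^2s_i^2$, put
$$\mathcal H(\lambda)=\begin{pmatrix}-\langle(f's+f^2s^2)xx^\top\rangle&-\langle fVxx^\top\rangle\\-\langle fVxx^\top\rangle&\sigma^2\langle Vxx^\top\rangle\end{pmatrix},\qquad M(\lambda)=\frac{\det\langle fxx^\top\rangle}{|\det\mathcal H(\lambda)|^{1/2}}\;E_\mu\exp\sum_{i\in h}l(s_i,a_i),$$
and
$$B_n=\frac1{q\sigma^2}\Big\{\frac{1-3\sigma^2}{2}\langle|z|^4\rangle-\frac{\gamma^2}{3}\sum_{j,k,l}\langle z^jz^kz^l\rangle^2+\Delta M(0)\Big\}, \tag{5}$$
where $z^j$ is the $j$th coordinate of $z$. The first two terms are the usual factor of [7] for known $\beta_1$. The last term is the effect of the nuisance parameter.

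**Theorem 2** *Assume Conditions 1–3. Then $B_n=O(1)$. For any $y_0>0$, uniformly in $y\ge y_0$,*
$$P\{W(\beta_{20})\le y\}=G_q(y)-\frac{B_n}{n}\,y\,g_q(y)+O(n^{-2}), \tag{6}$$
*and hence*
$$P\{W(\beta_{20})\le y(1+B_n/n)\}=G_q(y)+O(n^{-2}). \tag{7}$$

The same method gives a rate for the usual rank score test.

**Corollary 1** *Under Conditions 1–3, $P\{|\sum\hat a_i(\beta_{20})z_i|^2\le n\sigma^2y\}=G_q(y)+O(n^{-1})$ for each $y>0$.*

### 4.2 Corrections that need no estimation

Suppose that the $f_i$ have a common value $f$. Define
$$\kappa_i=\gamma+\sigma^2f_i'/f^2,\qquad C_j=\Sigma^{-1}\langle z^jxx^\top\rangle,\qquad A_j=\Sigma^{-1}\langle\kappa z^jxx^\top\rangle .$$

**Corollary 2** *Assume Conditions 1–3 with equal $f_i$.*

*(a) If all $A_j=0$, then $B_n$ is a known function of $\tau$ and the design. This holds in each of the following cases:*

*(i) $\tau=1/2$ and all $f_i'=0$, as for symmetric errors;*

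*(ii) the errors are i.i.d. and $z$ is orthogonal to all products of two coordinates of $x$.*

*(b) Suppose that $p_0=0$, or that $p\ge3$ and the only integer coordinate is an intercept. Then*
$$\Delta M(0)=\Big(\sigma^2-\frac16\Big)\langle|z|^2L\rangle+\frac14\sum_{j=1}^q\big\{\gamma^2\operatorname{tr}C_j^2+(\operatorname{tr}A_j)^2+2\operatorname{tr}A_j^2\big\}. \tag{8}$$
*In case (i) this gives*
$$B_n=\frac1q\Big\{\frac12\langle|z|^4\rangle+\frac13\langle|z|^2L\rangle\Big\}.$$

**Remark 3** To first order, $W$ equals the rank score statistic, whose local power for i.i.d. errors is given in [9]. When $z$ is the residual of $d$ on $x$, this is also the power of the Wald test. Case (i) therefore costs nothing to first order. Case (ii) is obtained, for any $\tau$, by taking the residual of $d$ on $x$ and its pairwise products. For $q=1$ its relative efficiency is the ratio of the two residual sums of squares. For the designs of Lemma 1, this ratio tends to one if $E(d\mid x)$ is linear.

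**Remark 4** Outside these cases $B_n$ may have to be estimated. If $P(|\hat B_n-B_n|>\eta_n)=O(n^{-2})$ for a bounded sequence $\eta_n$, then (6) and monotonicity show that using $\hat B_n$ in (7) gives error $O(\eta_n/n+n^{-2})$.

## 5 Appendix

An event holds *with high probability* (whp) if its complement has probability $O(n^{-k})$ for every $k$. The symbol $\tilde O$ hides a power of $\log n$, and $\delta_n=n^{-1/2}\log n$. A function is *regular* if it is infinitely differentiable on a fixed neighborhood of the origin, with each derivative bounded uniformly in $n$ and in any other index. The implicit function theorem and Laplace's method preserve regularity when the relevant derivatives are uniformly nonsingular.

We work at $\beta_{20}$. By invariance, the responses in (2) may then be replaced by the $e_i$.

### 5.1 Proofs for Section 2 and the law of the rank scores

**Proof of Lemma 1** Discard linearly dependent regressors. The coefficients that define $z$ converge almost surely, and the standardizing matrix has a nonsingular limit. It suffices to prove the bound uniformly over a small compact neighborhood of this limit.

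For each value of the integer coordinates, the remaining coordinates of $(x,z)$ have a density. These densities form a compact set in $L^1$. The phase $\vartheta^\top w$ is a polynomial in the remaining coordinates, and its nonconstant coefficients are the last $p-p_0+m$ coordinates of $\vartheta$. For integrable $g$ and polynomials $P$ of bounded degree, $\int ge^{iP}\to0$ as the vector of nonconstant coefficients tends to infinity. This follows from van der Corput's estimate [18, Chapter VIII] and approximation of $g$ in $L^1$.

Hence $E\{|z|(1-\cos\vartheta^\top w)\}\to E|z|$ as $|\vartheta|\to\infty$ in the permitted set. If this continuous function vanishes, then $\vartheta^\top w\in2\pi Z$ almost surely. The density and the support assumption then force $\vartheta=0$. Its Hessian at zero is positive definite. So the expectation is at least $c\min(1,|\vartheta|^2)$.

For small $|\vartheta|$, the sample bound follows from the uniform law of large numbers for $\langle|z|ww^\top\rangle$. For the remaining $|\vartheta|\le n^k$, apply Hoeffding's inequality on a grid of polynomial size in $\vartheta$ and the coefficients, and then the Borel–Cantelli lemma. ∎

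The next three lemmas do not use (1). Let $S_h(b)=\sum_{i\notin h}x_i\psi(e_i-x_i^\top b)$. The first lemma is the formula of [13], with ties accounted for.

**Lemma A.1** *Almost surely there is exactly one basis $\hat h$ such that, with $\hat b=X_{\hat h}^{-1}e_{\hat h}$, the vector $-X_{\hat h}^{-\top}S_{\hat h}(\hat b)$ lies in $Q_{\hat h}$. This vector is $(\hat a_i)_{i\in\hat h}$, the other scores are $\psi(e_i-x_i^\top\hat b)$, and $\hat b$ is a regression quantile. For measurable $g\ge0$,*
$$Eg(\hat h,\hat b,e_{-\hat h})=\sum_h|X_h|\int\prod_{i\in h}F_i'(x_i^\top b)\,E\big[g(h,b,e_{-h})\,1\{S_h(b)\in-X_h^\top Q_h\}\big]\,db, \tag{A.1}$$
*where $e_{-h}=(e_i)_{i\notin h}$.*

**Proof** Add $\epsilon\xi_0^\top b$ to the objective $\sum(e_i-x_i^\top b)\psi(e_i-x_i^\top b)$. For small $\epsilon>0$, the minimum is attained at an interpolating fit. Almost surely no such fit has more than $p$ zero residuals. The fit with basis $h$ is optimal if and only if $-X_h^{-\top}S_h+\epsilon X_h^{-\top}\xi_0$ lies in $[\tau-1,\tau]^p$.

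For all small $\epsilon$, this is equivalent to $-X_h^{-\top}S_h\in Q_h$. The perturbed vector is then interior to the cube, so the minimizer is unique. Letting $\epsilon\to0$ gives the optimality conditions for (2). The solution of (2) is almost surely unique, because $(e_i)$ has a density. Finally, substitute $e_h=X_hb$ on each event $\{\hat h=h\}$. ∎

**Lemma A.2** *Let $c_i$ be bounded constants, and let $c_i^*=c_i-\langle fcx^\top\rangle\langle fxx^\top\rangle^{-1}x_i$. With high probability, $|\hat b|\le\delta_n$ and*
$$\sup_{|b|\le\delta_n}\Big|\sum c_i\{\psi(e_i-x_i^\top b)-\psi(e_i)+f_ix_i^\top b\}\Big|=\tilde O(n^{1/4}), \tag{A.2}$$
$$\sum c_i\hat a_i=\sum c_i^*\psi(e_i)+\tilde O(n^{1/4}). \tag{A.3}$$
*The probability bounds depend on $(c_i)$ only through $\max|c_i|$. In particular, $|\langle c\hat a\rangle|\le\delta_n$ whp and $E\sqrt n\langle c\hat a\rangle\to0$.*

**Proof** For fixed $b$, the summands in (A.2) are independent and bounded. Their variances add to $O(n\delta_n)$ and their means to $O(n\delta_n^2)$. Bernstein's inequality gives the bound $n^{1/4}\log^2n$ on a grid of mesh $1/n$. Moving $b$ within a cell changes $\psi$ only where $|e_i-x_i^\top b|\le C/n$. With high probability there are at most $\log^2n$ such terms for every cell. This proves (A.2).

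By Hoeffding's inequality, $|\sum x_i\psi(e_i)|\le\sqrt n(\log n)^{3/4}$ whp. So $b^\top\sum x_i\psi(e_i-x_i^\top b)<0$ on $|b|=\delta_n$, and convexity gives $|\hat b|\le\delta_n$. Since $\sum c_i\hat a_i=\sum c_i^*\hat a_i$ and $\langle fc^*x\rangle=0$, (A.2) gives (A.3). ∎

Let $\hat u=\langle\hat av\rangle$, and define
$$K_i(b,\theta)=\log Ee^{\theta\psi(e_i-x_i^\top b)},\qquad K(b,t,\omega)=n^{-1}\sum K_i(b,\theta_i),\qquad\theta_i=t^\top x_i+\omega^\top v_i .$$
At the origin the gradient of $K$ vanishes, and its Hessian in $(b,t)$ is the uniformly nonsingular matrix $\mathcal H(0)$. So for small $\omega$, the function $K(\cdot,\cdot,\omega)$ has a unique critical point $(b_\omega,t_\omega)$ near zero. Let $\Lambda(\omega)$ be the critical value.

The quadratic part of $K$ is $-b^\top\langle fx\theta\rangle+\sigma^2\langle\theta^2\rangle/2$. Hence $\Lambda''(0)=\sigma^2\langle v^*v^{*\top}\rangle$, which is uniformly positive definite. Let $I(u)$ be the local Legendre transform of $\Lambda$. Evaluating everything at $(b_\omega,t_\omega,\omega)$, put
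$$\mathcal M(\omega)=\big|\det\partial^2_{(b,t)}K\big|^{-1/2}\,n^{-p}\sum_h|X_h|^2\int\prod_{i\in h}F_i'(x_i^\top b)\,e^{a_i\theta_i-K_i(b,\theta_i)}\,\nu_h(da).$$
These functions are regular, and $\mathcal M(0)=1$.

**Lemma A.3** *For some $\delta>0$ there is a measure $P^*$ on $\{|u|\le\delta\}$ with density*
$$\Big(\frac n{2\pi}\Big)^{m/2}\frac{e^{-nI(u)}}{\det\Lambda''(\omega)^{1/2}}\Big\{\mathcal M(\omega)+\frac{\mathcal M_1(\omega)}n+O(n^{-2})\Big\},\qquad\omega=I'(u), \tag{A.4}$$
*where $\mathcal M_1$ is regular, with the following property. Let $\epsilon=n^{-4}$, and let $A^\epsilon$ denote the $\epsilon$-neighborhood of $A$. For large $n$ and all Borel sets $A\subset\{|u|\le\delta/2\}$,*
$$P(\hat u\in A)\le P^*(A^\epsilon)+\epsilon,\qquad P^*(A)\le P(\hat u\in A^\epsilon)+\epsilon. \tag{A.5}$$
*Moreover, $\sum_h|P(\hat h=h)-\mu(h)|\to0$. This last statement needs Condition 3 only with $x_i$ in place of $w_i$.*

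**Proof** *Step 1: a negligible perturbation.* Restrict (A.1) to $|b|\le\delta'$, for a small fixed $\delta'$. By Lemma A.2, the omitted mass is negligible. Let $\xi=(\xi',\xi'')\in R^p\times R^m$ have its first $p_0$ coordinates zero. Let the others be independent $N(0,n^{-2k})$ variables, where $k=p+10$. In the $h$th term of (A.1), replace $S_h(b)$ by $S_h(b)+\xi'$, and set
$$(a_i)_{i\in h}=-X_h^{-\top}\{S_h(b)+\xi'\},\qquad nu=\sum_{i\notin h}v_i\psi(e_i-x_i^\top b)+\sum_{i\in h}a_iv_i+\xi''.$$
This defines a measure for $(h,b,u)$. Let $P^*$ be its $u$-marginal on $|u|\le\delta$.

The vector $\sum_{i\notin h}w_i\psi(e_i-x_i^\top b)+\xi$ lies in a coset of $Z^{p_0}\times R^{p-p_0+m}$. It has a density $p_{h,b}$ with respect to counting measure times Lebesgue measure. Its characteristic function at $\eta$ has modulus at most
$$\exp\Big\{-c\sum_{i\notin h}(1-\cos\eta^\top w_i)\Big\}\,\big|Ee^{i\eta^\top\xi}\big|, \tag{A.6}$$
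and the same holds after a bounded exponential tilt. On the domain of Fourier inversion, Condition 3 bounds the first factor by $\exp\{-c'n\min(1,|\eta|^2)\}$ for $|\eta|\le n^{k+1}$. Beyond this range, the second factor has a negligible integral. In particular, $S_h(b)+\xi'$ has a uniformly bounded density.

With high probability $|\xi|\le n^{1-k}$. Bases with $|X_h|<n^{-p-5}$ carry total mass $O(n^{-5})$, both before and after the perturbation. For the other bases, $u$ moves by $O(n^{-5})$.

The set $-X_h^\top Q_h$ meets the coset containing $S_h(b)$ in a bounded number of bounded convex slices. The indicator in (A.1) changes only if $S_h(b)+\xi'$ is within $|\xi'|$ of the boundary of a slice. This has probability $O(n^{1-k})$, so the total mass affected is $O(n^{p+1-k})$. If $p_0=p$, the indicator does not change at all. This proves (A.5).

*Step 2: the density for fixed $(h,b)$.* The lattice generated by $\{x_i:i\in h\}$ is contained in $Z^{p_0}\times R^{p-p_0}$, and it has $-X_h^\top Q_h$ as a fundamental domain in $R^p$. The part of this domain in any coset of $Z^{p_0}\times R^{p-p_0}$ is a fundamental domain for that coset. Since the coset has unit measure per unit volume, this part has measure $|X_h|$. For the coset containing $S_h(b)$, the normalized measure corresponds to $\nu_h$. Hence $(h,b,u)$ has density
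$$n^m|X_h|^2\prod_{i\in h}F_i'(x_i^\top b)\int p_{h,b}\Big(n(0,u)-\sum_{i\in h}a_iw_i\Big)\,\nu_h(da). \tag{A.7}$$

Let $\vartheta=(t,\omega)$ solve $K_\vartheta(b,\vartheta)=(0,u)$, and put $\bar I(b,u)=\omega^\top u-K(b,\vartheta)$. Compute $p_{h,b}$ by Fourier inversion after tilting by $\vartheta$. By (A.6), the frequencies $|\eta|>\delta_n$ contribute a relative error smaller than any power of $1/n$. On $|\eta|\le\delta_n$, the factor due to $\xi$ is $1+O(n^{-2k})$. The rest of the integrand is
$$\exp\big\{nK(b,\vartheta+i\eta)-n(\vartheta+i\eta)^\top(0,u)\big\}\prod_{j\in h}e^{a_j\theta_j-K_j(b,\theta_j)},\qquad\theta_j=(\vartheta+i\eta)^\top w_j .$$
Expand in powers of $n^{-1/2}$, with $\sqrt n\eta$ as the variable. The terms of orders $n^{-1/2}$ and $n^{-3/2}$ are odd and integrate to zero. So the value of $p_{h,b}$ in (A.7) is
$$\frac{e^{-n\bar I(b,u)}}{(2\pi n)^{(p+m)/2}\det K_{\vartheta\vartheta}^{1/2}}\prod_{i\in h}e^{a_i\vartheta^\top w_i-K_i(b,\vartheta^\top w_i)}\,\{1+n^{-1}R+O(n^{-2})\},$$
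where $R$ is regular in $(b,u)$, uniformly in $(h,a)$.

*Step 3: integration over $b$.* The quadratic part of $\bar I$ is half the squared length of $(0,u)+\langle fwx^\top\rangle b$ in the metric $(\sigma^2\langle ww^\top\rangle)^{-1}$. Thus $\bar I$ is uniformly convex near zero. Take $\delta$ small relative to $\delta'$, and apply Laplace's method in $b$.

At the minimizing $b$ we have $K_b=0$, $K_t=0$ and $K_\omega=u$. So the minimum is $I(u)$. Also $\bar I_{bb}=K_{b\vartheta}K_{\vartheta\vartheta}^{-1}K_{\vartheta b}-K_{bb}$. Evaluating the determinant of the full Hessian of $K$ by two Schur complements gives
$$\det\bar I_{bb}\,\det K_{\vartheta\vartheta}=\big|\det\partial^2_{(b,t)}K\big|\,\det\Lambda''.$$
The weights $n^{-p}|X_h|^2$ have a bounded sum, so summing over $h$ gives (A.4).

If we instead keep $h$ fixed and integrate over $u$, the mass is $\mu(h)\{1+o(1)\}$ uniformly in $h$. With Step 1, this proves the statement on $\hat h$. For that statement, $v$, $u$ and $\omega$ may be omitted throughout. ∎

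### 5.2 Proof for the result in Section 3

**Proof of Theorem 1** We apply Lemmas A.1 and A.2, and the last statement of Lemma A.3, to the design $\bar x_i=(x_i^\top,z_i)^\top$. Let $\beta=(b,c)$ be the estimation error in this parameterization. The residuals in $\tilde L(\beta_{20})$ are then $e_i-x_i^\top b$. Put
$$a_i^0=\psi(e_i-x_i^\top b),\qquad Z=\frac{\sqrt n}\sigma\big(\langle a^0z\rangle-\epsilon_n\big),\qquad(\xi,t)=\frac{f\sqrt n}\sigma(\Sigma^{1/2}b,\,c),\qquad\rho=\frac{\langle|z|^3\rangle}\sigma .$$
Call a variable *centered* if it has the form $n^{-1/2}\sum c_i\tilde a_i$ with bounded constants $c_i$. By Lemma A.2, it is $\tilde O(1)$ whp and has mean $o(1)$. Below, the letters $U$ denote centered variables, and $k_0,k_1,k_2$ denote bounded constants.

*Step 1: reduction to $Z$.* Let $g_i=a_i^0z_i-\epsilon_n$. The denominator $\tilde L(\tilde\beta_2)$ is $n^{-n}\{1+O(n^{-1})\}$. Taylor expansion of the dual form gives, whp,
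$$\widetilde W=n\frac{\langle g\rangle^2}{\langle g^2\rangle}+\frac{2n}3\frac{\langle g\rangle^3\langle g^3\rangle}{\langle g^2\rangle^3}+\tilde O(n^{-1}).$$
We have $\psi^2=\sigma^2+\gamma\psi$. By (A.2), $\langle a^0z^2\rangle=\langle\tilde az^2\rangle+\langle z^3\rangle\langle a^0z\rangle+\tilde O(n^{-3/4})$. Therefore
$$\widetilde W=Z^2-\frac\gamma{\sigma^2}\langle\tilde az^2\rangle Z^2-\frac{\gamma\langle z^3\rangle}{3\sigma\sqrt n}Z^3+\tilde O(n^{-3/4}).$$
So $\{\widetilde W>y^2\}$ lies whp between two events of the form
$$\bigcup_{\varsigma=\pm1}\{\varsigma Z>y_\varsigma\},\qquad y_\varsigma=y+n^{-1/2}(U_0+\varsigma k_0)+\tilde O(n^{-3/4}), \tag{A.8}$$
where the last term is nonrandom.

*Step 2: the estimate given the scores.* Condition on $(\tilde h,\tilde a)$ and on $|\beta|\le\delta_n$. From now on we discard values of $(\tilde h,\tilde a)$ outside a set of high probability. By (A.1), the log density of $\beta$ is, up to a constant and a regular function,
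$$\sum_{i=1}^n\big[(\tau-\tilde a_i)\log F(\bar x_i^\top\beta)+(1-\tau+\tilde a_i)\log\{1-F(\bar x_i^\top\beta)\}\big].$$
The gradient of this sum at zero is $-f\sigma^{-2}\sum\tilde a_i\bar x_i=0$. Its Hessian is $-f^2\sigma^{-2}\sum\bar x_i\bar x_i^\top$ plus a constant multiple of $\sum\tilde a_i\bar x_i\bar x_i^\top$. Hence the density of $(\xi,t)$ is the standard normal density times
$$1+n^{-1/2}(P_1+P_2)+\tilde O(n^{-1}).$$
Here $P_1$ is an odd cubic with bounded coefficients, and $P_2$ is a quadratic with centered coefficients. In particular, the conditional probability of $|t|>y$ is
$$2\{1-\Phi(y)\}+n^{-1/2}U_1+\tilde O(n^{-1}). \tag{A.9}$$

*Step 3: $Z$ given the scores and the estimate.* Let $\varsigma=\operatorname{sgn}c$. Since $\sum\tilde a_iz_i=0$,
$$\varsigma\sum a_i^0z_i=J_\varsigma+\sum_{i\notin\tilde h}|z_i|N_i,\qquad J_\varsigma=\varsigma\sum_{i\in\tilde h}z_i\{\psi(\varsigma z_i)-\tilde a_i\},$$
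where $N_i$ indicates that $e_i$ lies between $x_i^\top b$ and $\bar x_i^\top\beta$. Note that
$$J_1+J_{-1}=\sum_{i\in\tilde h}|z_i|. \tag{A.10}$$
By (A.1), the $N_i$ are conditionally independent, with means
$$\pi_i=|F(\bar x_i^\top\beta)-F(x_i^\top b)|\times\begin{cases}(\tau-\tilde a_i)/F(\bar x_i^\top\beta),&z_ic>0,\\(1-\tau+\tilde a_i)/\{1-F(\bar x_i^\top\beta)\},&z_ic\le0.\end{cases}$$
The first factor is $|z_ic|\{f+f'(x_i^\top b+z_ic/2)+O(|\beta|^2)\}$. For $z_i\neq0$, the second is
$$1+(\tilde a_i+f\bar x_i^\top\beta)\frac{\gamma-\varsigma\operatorname{sgn}z_i}{2\sigma^2},$$
plus $\tilde a_i$ times a linear form in $\beta$, plus $O(|\beta|^2)$. On summing, the conditional mean of $\varsigma Z-y_\varsigma$ is $|t|-y+n^{-1/2}m_\varsigma+\tilde O(n^{-3/4})$, where
$$m_\varsigma=\frac{J_\varsigma}\sigma-\frac{\rho t^2}2+\varsigma\Big(k_1t^2-k_0-\frac{n\epsilon_n}\sigma\Big)+|t|\big(U^{(\varsigma)}+l_\varsigma^\top\xi\big)-U_0, \tag{A.11}$$
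and $l_{\pm1}$ are bounded constant vectors. The conditional variance of $Z$ is $n^{-1/2}\rho|t|\{1+\tilde O(n^{-1/2})\}$.

*Step 4: integration across the boundary.* Put $\varepsilon=n^{-1/4}$. If $||t|-y|>\varepsilon\log^2n$, Bernstein's inequality shows that the indicator of (A.8) equals $1\{|t|>y\}$ whp. In the two remaining windows, only the event in (A.8) with $\varsigma=\operatorname{sgn}t$ can occur. There we have
$$\sum_{i\notin\tilde h}\pi_i(1-\cos\theta z_i)\ge c'\sqrt n\min(1,\theta^2),\qquad|\theta|\le n. \tag{A.12}$$
Indeed, $\pi_i$ is at least a constant times $n^{-1/2}|z_i|$ times $\tau-\tilde a_i$ or $1-\tau+\tilde a_i$. Condition 3 bounds the part without $\tilde a_i$ from below. The part with $\tilde a_i$ is of smaller order, by Lemma A.2 applied to $c_i=z_i(1-\cos\theta z_i)/\min(1,\theta^2)$ on a grid of polynomial size.

By (A.12), the characteristic function of $\sum|z_i|N_i$ is negligible for $\varepsilon\log n\le|\theta|\le n$. Its variance is of exact order $\sqrt n$, and its higher cumulants are $O(\sqrt n)$. Taylor expansion for smaller $|\theta|$ and Esseen's smoothing inequality give a one-term Edgeworth expansion with error $\tilde O(\varepsilon^2)$.

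Write $|t|=y+\varepsilon\sqrt{\rho y}\,\chi$. The expansion gives the conditional probability of $\varsigma Z>y_\varsigma$ as
$$\Phi(\chi)+\varepsilon\phi(\chi)\Big\{\frac{m_\varsigma}{\sqrt{\rho y}}-\frac{\chi^2}2\sqrt{\frac\rho y}+k_2(\chi^2-1)\Big\}+\tilde O(\varepsilon^2),$$
where $m_\varsigma$ is evaluated at $|t|=y$. By Step 2, the density of $(\xi,t)$ is the standard normal density of $\xi$ times $\phi(y)\{1-\varepsilon y\sqrt{\rho y}\,\chi+\tilde O(\varepsilon^2)\}$. Now use
$$\int\{\Phi(\chi)-1_{[\chi>0]}\}\,d\chi=0,\qquad\int\chi\{\Phi(\chi)-1_{[\chi>0]}\}\,d\chi=-\tfrac12 .$$
It follows that the window with sign $\varsigma$ adds
$$n^{-1/2}\phi(y)\Big\{E_\xi m_\varsigma-\frac\rho2+\frac{\rho y^2}2\Big\}+\tilde O(n^{-3/4})$$
to (A.9), where $E_\xi$ is expectation over a standard normal $\xi$.

Insert (A.11) and add the two windows. The terms $\rho y^2/2$ cancel, as do the terms multiplied by $\varsigma$. By (A.10), the conditional probability of (A.8) is
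$$2\{1-\Phi(y)\}+\frac{\phi(y)}{\sigma\sqrt n}\Big(\sum_{i\in\tilde h}|z_i|-\langle|z|^3\rangle\Big)+n^{-1/2}U_2+\tilde O(n^{-3/4}).$$
Under $\mu$ for the design $\bar x$, the Cauchy–Binet formula shows that $i$ belongs to the basis with probability $\bar x_i^\top(\sum_j\bar x_j\bar x_j^\top)^{-1}\bar x_i=(L_i+z_i^2)/n$. So Lemma A.3 gives
$$E\sum_{i\in\tilde h}|z_i|=\langle|z|L\rangle+\langle|z|^3\rangle+o(1).$$
Taking expectations proves (3).

Condition 3 near $\vartheta=0$ shows that $\langle|z|xx^\top\rangle$ is uniformly positive definite. Hence $\langle|z|L\rangle$ is bounded below. Finally, a rescaling that succeeds at $y$ must have $c_n\to1$, and then $y\sqrt n(c_n-1)=\langle|z|L\rangle/\sigma+o(1)$. This cannot hold for two values of $y$. ∎

### 5.3 Proofs for the results in Section 4

**Proof of Theorem 2** *Step 1: the dual likelihood is a likelihood for (A.4).* Write $l(s,a)=a\theta(s)-k(s)$, where
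$$\theta(s)=\log\frac{1+\tau s}{1-(1-\tau)s},\qquad\theta'(s)=\frac1{1+\gamma s-\sigma^2s^2}.$$
Define $\omega(\lambda)$ so that $\omega(\lambda)^\top v_i$ is the Taylor polynomial of degree six of $\theta$ at $s_i=\lambda^\top z_i$. Since $e^{l(s,\psi)}=1+s\psi$,
$$K(b,t,\omega(\lambda))=\langle k(s)\rangle+\Psi_\lambda(b,t)+O(|\lambda|^7),$$
with a regular remainder, where
$$\Psi_\lambda(b,t)=n^{-1}\sum\log E\big[\{1+s_i\psi(e_i-x_i^\top b)\}\,e^{t^\top x_i\psi(e_i-x_i^\top b)}\big].$$
At $(b,t)=(0,0)$ we have $\Psi_\lambda=0$. By the two orthogonality relations (1), we also have there, for every small $\lambda$,
$$\partial_t\Psi_\lambda=\sigma^2\langle sx\rangle=0,\qquad\partial_b\Psi_\lambda=-\langle fsx\rangle=0 .$$
Differentiating again shows that the Hessian at this point is $\mathcal H(\lambda)$. Thus the critical point of $K(\cdot,\cdot,\omega(\lambda))$ is $O(|\lambda|^7)$. Up to regular terms of order $|\lambda|^7$,
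$$\Lambda(\omega(\lambda))=\langle k(s)\rangle,\qquad u_\lambda:=\Lambda'(\omega(\lambda))=\sigma^2\langle sv\rangle,\qquad\mathcal M(\omega(\lambda))=M(\lambda). \tag{A.13}$$

Let $l^\circ(\lambda,u)=\omega(\lambda)^\top u-\Lambda(\omega(\lambda))$. By (A.13), $\langle l(s,\hat a)\rangle=l^\circ(\lambda,\hat u)+O(|\lambda|^7)$. The Hessian of $l^\circ$ in $\lambda$ at the origin is $-\sigma^2I_q$. So $l^\circ$ has a regular local maximizer $\hat\lambda(u)=O(|u|)$.

With high probability $\hat u=O(\delta_n)$. The concave function $\langle l(s,\hat a)\rangle$ then vanishes at $\lambda=0$ and is negative on $|\lambda|=C\delta_n$, for large $C$. Hence, whp,
$$W=2n\,l^\circ(\hat\lambda(\hat u),\hat u)+\tilde O(n^{-5/2}). \tag{A.14}$$

*Step 2: a change of variables.* Choose a regular $m\times(m-q)$ matrix $E(\lambda)$ whose columns span the kernel of $\omega'(\lambda)^\top$ and are orthonormal in the metric $\Lambda''(\omega(\lambda))^{-1}$. Write
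$$u=u_\lambda+E(\lambda)\eta_0 .$$
At $\eta_0=0$ the derivative of this map is $(\Lambda''\omega',E)$. Its two blocks are orthogonal in the chosen metric. So its Jacobian there is
$$\det\Lambda''^{\,1/2}\,\det\mathcal I(\lambda)^{1/2},\qquad\mathcal I(\lambda)=\omega'^\top\Lambda''\omega' .$$
Thus $(\lambda,\eta_0)$ are regular local coordinates. The likelihood equation for $l^\circ$ is $\omega'(\lambda)^\top(u-u_\lambda)=0$, so $\hat\lambda(u)=\lambda$ in these coordinates.

Expand $l^\circ(0,u)=0$ about $\lambda$, with integral remainder. This gives $l^\circ(\lambda,u)=\lambda^\top R_1\lambda/2$, where $R_1$ is regular and positive definite. Similarly,
$$I(u)-l^\circ(\lambda,u)=I(u)-I(u_\lambda)-I'(u_\lambda)^\top(u-u_\lambda)=\tfrac12\eta_0^\top R_2\eta_0,$$
where $R_2$ is regular and equals the identity at $\eta_0=0$. Put $r=R_1^{1/2}\lambda$ and $\eta=R_2^{1/2}\eta_0$. These are again regular coordinates, and
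$$l^\circ(\hat\lambda(u),u)=\tfrac12|r|^2,\qquad I(u)=\tfrac12(|r|^2+|\eta|^2).$$
The density (A.4) becomes
$$(n/2\pi)^{m/2}e^{-n(|r|^2+|\eta|^2)/2}\{\mathcal G(r,\eta)+n^{-1}\mathcal G_1(r,\eta)+O(n^{-2})\},$$
where $\mathcal G$ and $\mathcal G_1$ are regular and $\mathcal G(0,0)=1$. On $\eta=0$,
$$\mathcal G(r,0)\,dr=\mathcal M(\omega(\lambda))\det\mathcal I(\lambda)^{1/2}\,d\lambda. \tag{A.15}$$

*Step 3: the expansion.* Expand $\mathcal G$ to third order and $\mathcal G_1$ to first order, and integrate over $\{n|r|^2\le y\}$. Extending the domain of integration beyond the neighborhood of zero causes an exponentially small error. The odd terms vanish, and the remainders contribute $O(n^{-2})$. Use rotational symmetry and the identity $E[(\chi_q^2-q)1\{\chi^2_q\le y\}]=-2yg_q(y)$. The result is
$$P^*(n|r|^2\le y)=(1+c_n/n)\,G_q(y)-\frac{\Delta_r\mathcal G(0,0)}{qn}\,y\,g_q(y)+O(n^{-2}),$$
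uniformly in $y$, for some constant $c_n$.

By (A.4), (A.5) and Lemma A.2, the total mass of $P^*$ is $1+O(n^{-4})$. Letting $y\to\infty$ therefore gives $c_n=O(n^{-1})$. By (A.5) and (A.14), passing from $n|r|^2$ to $W$ changes the threshold by $\tilde O(n^{-5/2})$ and the probability by a further $O(n^{-4})$. This proves (6), with the bounded factor $\Delta_r\mathcal G(0,0)/q$. Taylor expansion then gives (7).

*Step 4: the factor.* On $\eta=0$ we have $|r|^2/2=D(\lambda):=I(u_\lambda)$. Also $D'=(\partial_\lambda u_\lambda)^\top\omega$ and $\mathcal I=\omega'^\top\partial_\lambda u_\lambda$. By (A.13), both $D''$ and $\mathcal I$ equal $\sigma^2\langle zz^\top/V\rangle+O(|\lambda|^5)$.

Let subscripts denote derivatives at zero with respect to $\sigma\lambda$, and sum over repeated indices. Then $(D_{jk})=I_q$ and
$$D_{jkl}=-\frac\gamma\sigma\langle z^jz^kz^l\rangle,\qquad D_{jjkk}=\frac{2(1-3\sigma^2)}{\sigma^2}\langle|z|^4\rangle .$$
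Put $\Pi=M\det(\mathcal I/\sigma^2)^{1/2}$. Multiply (A.15) by $e^{-TD}$ and integrate near zero. Compare the relative terms of order $1/T$ in Laplace's expansion of the two sides, as $T\to\infty$ with $n$ fixed. This gives
$$\Delta_r\mathcal G(0,0)=\Pi_{jj}-\Pi_jD_{jkk}-\tfrac14D_{jjkk}+\tfrac14D_{jjl}D_{kkl}+\tfrac16D_{jkl}D_{jkl}.$$
Differentiating the determinant gives $\Pi_j=M_j+\frac12D_{jkk}$ and
$$\Pi_{jj}=M_{jj}+M_jD_{jkk}+\tfrac12D_{jjkk}-\tfrac12D_{jkl}D_{jkl}+\tfrac14D_{jjl}D_{kkl}.$$
Therefore $\Delta_r\mathcal G(0,0)=M_{jj}+\frac14D_{jjkk}-\frac13D_{jkl}D_{jkl}$. Since $M_{jj}=\sigma^{-2}\Delta M(0)$, this equals $qB_n$. ∎

**Proof of Corollary 1** By (A.4), the density of $\sqrt nu$ under $P^*$ is the $N(0,\Lambda''(0))$ density times $1+n^{-1/2}P$, up to an error $O(n^{-1})$ in $L^1$. Here $P$ is an odd polynomial. By (1) we have $z_i^*=z_i$, so the block of $\Lambda''(0)$ for the linear monomials is $\sigma^2I_q$. The odd term integrates to zero over the symmetric acceptance region. Now apply (A.5). ∎

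**Proof of Corollary 2** With equal $f_i$, a Schur complement gives
$$|\det\mathcal H(\lambda)|=f^{2p}\det\langle Vxx^\top\rangle\,\det\langle(1+\kappa s)xx^\top\rangle .$$
Hence
$$M(\lambda)=\det\Big(I_p+\sum_j\lambda_jA_j\Big)^{-1/2}\det\big(\Sigma^{-1}\langle Vxx^\top\rangle\big)^{-1/2}\,E_\mu\exp\sum_{i\in h}l(s_i,a_i). \tag{A.16}$$
The measure $\mu$ does not involve $f$, so only the first factor depends on the errors. In case (i), all $\kappa_i=0$. In case (ii), $\kappa_i$ is constant and all $C_j=0$. This proves (a).

For (b), if $p_0=0$, the $a_i$ are independent and uniform under $\nu_h$. With an intercept, the only constraint fixes their sum modulo one, so any $p-1\ge2$ of them are independent and uniform. Terms of degree at most two in $\lambda$ involve at most two of the $a_i$. Also
$$\int_{\tau-1}^\tau e^{l(s,a)}\,da=s/\theta(s)=1+\gamma s/2-s^2/12+O(s^3).$$
By the Cauchy–Binet formula, the last factor of (A.16) is
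$$\det\{\Sigma^{-1}\langle(1+\gamma s/2-s^2/12)xx^\top\rangle\}+O(|\lambda|^3).$$

At zero, the logarithms of the three factors of (A.16) have partial derivatives $-\frac12\operatorname{tr}A_j$, $-\frac\gamma2\operatorname{tr}C_j$ and $\frac\gamma2\operatorname{tr}C_j$. Their Laplacians are
$$\tfrac12\sum\operatorname{tr}A_j^2,\qquad\sigma^2\langle|z|^2L\rangle+\tfrac{\gamma^2}2\sum\operatorname{tr}C_j^2,\qquad-\tfrac16\langle|z|^2L\rangle-\tfrac{\gamma^2}4\sum\operatorname{tr}C_j^2 .$$
Since $\Delta M=\Delta\log M+|\nabla\log M|^2$ at zero, (8) follows. ∎

## References

[1] ADIMARI, G. (1998). An empirical likelihood statistic for quantiles. *J. Statist. Comput. Simul.* **60**, 85–95.

[2] BARNDORFF-NIELSEN, O. E. and COX, D. R. (1984). Bartlett adjustments to the likelihood ratio statistic and the distribution of the maximum likelihood estimator. *J. R. Statist. Soc. B* **46**, 483–495.

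[3] CHEN, S. X. and CUI, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. *Biometrika* **93**, 215–220.

[4] CHEN, S. X. and HALL, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. *Ann. Statist.* **21**, 1166–1181.

[5] COX, D. R. and REID, N. (1987). Parameter orthogonality and approximate conditional inference. *J. R. Statist. Soc. B* **49**, 1–39.

[6] DE ANGELIS, D., HALL, P. and YOUNG, G. A. (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. *J. Amer. Statist. Assoc.* **88**, 1310–1316.

[7] DICICCIO, T., HALL, P. and ROMANO, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* **19**, 1053–1061.

[8] GUTENBRUNNER, C. and JUREČKOVÁ, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* **20**, 305–330.

[9] GUTENBRUNNER, C., JUREČKOVÁ, J., KOENKER, R. and PORTNOY, S. (1993). Tests of linear hypotheses based on regression rank scores. *J. Nonparametr. Statist.* **2**, 307–331.

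[10] HOROWITZ, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* **66**, 1327–1351.

[11] KIM, M.-O. Empirical likelihood inference in the framework of parametric likelihood inference. *Preprint.*

[12] KNIGHT, K. (2008). Asymptotics of the regression quantile basic solution under misspecification. *Appl. Math.* **53**, 223–234.

[13] KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

[14] LAZAR, N. A. and MYKLAND, P. A. (1999). Empirical likelihood in the presence of nuisance parameters. *Biometrika* **86**, 203–211.

[15] LEI, L. and BICKEL, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108**, 397–412.

[16] MYKLAND, P. A. (1995). Dual likelihood. *Ann. Statist.* **23**, 396–421.

[17] PORTNOY, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40**, 1714–1736.

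[18] STEIN, E. M. (1993). *Harmonic Analysis.* Princeton University Press.

[19] WHANG, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. *Econometric Theory* **22**, 173–205.
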